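\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\bm x}
\newcommand{\m}{\bm m}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\z}{\bm z}

\title{A Short Proof of the Regret Bound\\ for Smooth Handovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalntis et al.\ bound the expected dynamic regret of their handover (HO) algorithm \texttt{LDA} by $\Oh(\sqrt{T(1+P_T)})+G_fT\sqrt{I-I/J}$, for $I$ users, $J$ base stations and a benchmark of path length $P_T$. We give a short, self-contained proof for the same algorithm and step sizes, assuming concave utilities with bounded gradients and unbiased rounding. The number $\sqrt{I-I/J}$ is the radius of the decision set, so the linear term already pays for all HOs. This removes the stability analysis of the meta-learner on which earlier proofs rely, and one potential function does the rest. Here $G_f$ is the Lipschitz constant that the triangle inequality gives for the per-slot objective. A brief addition, which does use stability, allows any Lipschitz constant that is uniform in the previous decision. The printed statement instead defines $G_f$ as a bound on the objective's values. We show that it is then immediate for large networks and false in a two-cell example.
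\end{abstract}

\section{Introduction}

\textbf{Motivation}. A cellular controller must assign users (UEs) to base stations (BSs) before it sees the channels, and each reassignment causes a handover (HO) delay. Kalntis et al.~\cite{lda} treat this as smoothed online learning. Their algorithm, \texttt{LDA}, mixes gradient-ascent experts with exponential weights and rounds the mixture at random. Its guarantee \cite[Th.~1]{lda} is
\begin{equation}\label{eq:main}
\E[\R_T]\le \Oh\big(\sqrt{T(1+P_T)}\big)+G_fT\sqrt{I-I/J}.
\end{equation}
The proof first bounds the regret and the switching cost of the fractional mixture, following \cite{sader}, and then adds a rounding error. Much of the work goes into showing that the mixture moves slowly. For this, its movement is split between the experts and the weights, and the weights are controlled through the strong convexity of the entropy.

\noindent\textbf{Methods \& Contributions}. We show that \eqref{eq:main} does not require a slowly moving mixture. Every association lies at distance $\mu=\sqrt{I-I/J}$ from the uniform fractional one. Any two associations are therefore at most $2\mu$ apart, and the linear term of \eqref{eq:main} is large enough to cover an HO of every UE in every slot. What remains is a regret bound for linear utilities, which telescopes. Our contributions are as follows.

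\noindent$\bullet$ We prove \eqref{eq:main} for concave utilities with gradient norm at most $G$, any unbiased rounding and any benchmark (Theorem~1). The constant is $G_f=G+\gamma\sqrt{a_{\max}}$, where $\gamma$ and $a_{\max}$ are the HO weight and the largest HO delay. If the benchmark pays for its own HOs, or for none, it is $G+2\gamma\sqrt{a_{\max}}$. The proof uses no outside regret or stability result.

\noindent$\bullet$ We extend the bound to any smaller Lipschitz constant that is uniform in the previous decision (Proposition~1). Only this extension uses the stability of the weights.

\noindent$\bullet$ We show that two other readings of \eqref{eq:main} fail on small examples (Proposition~2). One of them is the literal reading, in which $G_f$ bounds the values of the objective.

\section{Background \& Related Work}

\noindent\textbf{Handover Optimization}. The model, the algorithm and the bound are from \cite{lda}. The approach was later adapted to conditional HOs \cite{chomet,contra}. The statement in \cite{lda} introduces $G_f$ as a bound on $|f_t|$, but its proof uses $G_f$ as a Lipschitz constant of $f_t$. In \cite{chomet}, three of the same authors evaluate the corresponding constant by the triangle inequality; in our notation it is $G+\sqrt{a_{\max}}$, for $\gamma=1$. We follow this reading. Bounding a rounding error by a variance is also taken from \cite{lda}; see \cite{binary} for earlier work on binary decisions.

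\noindent\textbf{Smoothed Online Learning}. The path-length analysis of gradient descent is due to Zinkevich \cite{zinkevich}. The geometric grid of steps and its prior come from Ader \cite{ader}, which combines the experts by Hedge \cite{hedge}. SAder \cite{sader} and the method of \cite{scream} add the experts' switching costs to the Hedge loss. SAder is the closest antecedent of \texttt{LDA}. Its recent extended analysis \cite{sader26} still splits the movement of the mixture and invokes strong convexity, and a similar split appears in \cite{indicator}. Those works bound the switching cost sublinearly, which is more than \eqref{eq:main} asks.

\noindent\textbf{Proof Techniques}. Our Lemma~1 is the Ader argument written with one potential, in the style of \cite{potential}, with Hoeffding's convexity estimate \cite{hoeffding}. The factor-two triangle inequality in the proof of Theorem~1 is familiar from competitive analysis; see, e.g., \cite{sader}. The weight-ratio estimate in Proposition~1 is as in \cite{dartboard}. We claim no novelty for these tools. The new step is to charge all HOs to the linear term, and so bypass the fractional guarantee \cite[Lem.~1]{lda}.

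\section{System Model \& Problem Statement}\label{sec:model}

There are $I\ge1$ UEs and $J\ge2$ BSs. The associations form the set
\[
\X=\Big\{\x\in\{0,1\}^{I\times J}\ \Big|\ \textstyle\sum_j x_{ij}=1\ \text{for all } i\Big\},
\]
whose convex hull is $\X^c$. We write $\|\cdot\|$ for the Euclidean norm and $\|\x\|_A^2=\sum_{i,j}a_{ij}x_{ij}^2$, where the HO delays satisfy $0<a_{\min}\le a_{ij}\le a_{\max}$. Starting from $\x_0\in\X$, the controller picks $\x_t\in\X$ in slots $t=1,\dots,T$ and earns $f_t(\x_t)$, where
\[
f_t(\x)=g_t(\x)-\gamma\|\x-\x_{t-1}\|_A,\qquad\gamma>0.
\]
As in \cite{lda}, we assume that each $g_t$ is concave and differentiable on $\X^c$, with $\|\nabla g_t\|\le G$ for some $G>0$. The sequence $\{g_t\}$ is otherwise arbitrary.

The throughput utility of \cite{lda} is
\begin{equation}\label{eq:utility}
g_t(\x)=\sum_{i,j}x_{ij}\ln c_{ij}(t)-\sum_j\varphi\Big(\sum_i x_{ij}\Big),
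\end{equation}
with rates $c_{ij}(t)$ and $\varphi(y)=y\ln y$. Its gradient is infinite at an empty BS, so a convention is needed there. We put $\varphi(y)=y^2-y$ for $y\le1$. This keeps $\varphi$ convex and continuously differentiable. At points of $\X$ it changes no value of $g_t$ and no partial derivative for an occupied BS. If $|\ln c_{ij}(t)|\le\Lambda$, one can then take $G=\sqrt{IJ}\,(\Lambda+1+\ln I)$.

We use the constants
\[
D=\sqrt{2I},\quad D_A=\sqrt{a_{\max}}\,D,\quad G_A=\sqrt{a_{\max}}\,G,
\]
and $\mu=\sqrt{I-I/J}$. The set $\X^c$ has Euclidean diameter $D$, and $D\le2\mu$ because $J\ge2$. Constants in $\Oh(\cdot)$ depend only on $I$, $G$, $\gamma$, $a_{\min}$ and $a_{\max}$.

\section{Algorithm and Analysis}

\noindent\textbf{Benchmark}. Fix any sequence $\uu_0,\dots,\uu_T\in\X^c$, and let $P_T=\sum_t\|\uu_t-\uu_{t-1}\|_A$. Sums over $t$ run from $1$ to $T$. The regret defined in \cite{lda} is
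\[
\R_T=\sum_t\big(f_t(\uu_t)-f_t(\x_t)\big).
\]
Here $f_t(\uu_t)$ charges the benchmark for moving from $\x_{t-1}$. One may prefer to charge it for moving from $\uu_{t-1}$. Both versions are at most the regret against a benchmark with free HOs,
\[
\R_T^+=\sum_t\big(g_t(\uu_t)-f_t(\x_t)\big),
\]
which we also bound.

\noindent\textbf{Online Algorithm}. \texttt{LDA} has $K=\lceil\log_2\sqrt{1+2T}\rceil+1$ experts. Its steps and initial weights are
\[
\theta_k=\frac{2^{k-1}D_A}{\sqrt{T(G^2+2G_A)}},\quad
\beta=\frac1{\sqrt{T\nu}},\quad
w_1^k=\frac{1+1/K}{k(k+1)},
\]
where $\nu=(2GD+D_A)^2(D_A+1/8)$. Expert $k$ starts at any $\x_0^k=\x_1^k\in\X$. In slot $t$, the controller forms $\m_t=\sum_kw_t^k\x_t^k$ and draws $\x_t\in\X$ with $\E[\x_t\mid\m_t]=\m_t$. It then observes $\vv_t=\nabla g_t(\x_t)$ and computes
\begin{align*}
s_t^k&=\gamma\|\x_t^k-\x_{t-1}^k\|_A, &
\ell_t^k&=\dtp{\vv_t}{\x_t^k-\x_t}-s_t^k,\\
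\x_{t+1}^k&=\Pi(\x_t^k+\theta_k\vv_t), &
w_{t+1}^k&=\frac{w_t^ke^{\beta\ell_t^k}}{\sum_nw_t^ne^{\beta\ell_t^n}}.
\end{align*}
Here $\Pi$ is the Euclidean projection onto $\X^c$. It is printed as $\Pi_{\X}$ in \cite{lda}, whose proof also needs the convex set.

\noindent\textbf{Performance Analysis}. We need one estimate on the learning dynamics. Let $\bar s_t=\sum_kw_t^ks_t^k\ge0$. All proofs are in the appendix.

\vspace{1mm}
\noindent\textit{Lemma 1.} For every benchmark and every outcome of the rounding,
\[
\sum_t\big(\dtp{\vv_t}{\uu_t-\m_t}+\bar s_t\big)\le\Oh\big(\sqrt{T(1+P_T)}\big).
\]

The theorem below simply discards the term $\bar s_t$.

\vspace{1mm}
\noindent\textit{Theorem 1.} Let the $g_t$ be concave with $\|\nabla g_t\|\le G$, and let the rounding be unbiased. Against any benchmark, \texttt{LDA} satisfies
\[
\E[\R_T]\le\Oh\big(\sqrt{T(1+P_T)}\big)+G_fT\sqrt{I-I/J}
\]
with $G_f=G+\gamma\sqrt{a_{\max}}$. The same bound holds for $\E[\R_T^+]$ with $G_f=G+2\gamma\sqrt{a_{\max}}$.

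\vspace{1mm}
\noindent\textbf{Discussion}. The first constant is a Lipschitz constant of $f_t$. The second is a Lipschitz constant of the total objective with respect to $\x_t$, which occurs in two HO terms.

The proof never compares $\m_t$ with $\m_{t-1}$, or $w_t^k$ with $w_{t-1}^k$ beyond the Hedge inequality. It also never evaluates $g_t$ at $\m_t$. This avoids a difficulty in \cite{lda}: a gradient taken at $\x_t$ bounds $g_t(\uu_t)-g_t(\x_t)$, but need not bound $g_t(\uu_t)-g_t(\m_t)$. Finally, our estimate of the HO cost is valid for every policy. Thus \eqref{eq:main} alone does not certify that HOs are rare.

\section{Extensions}

\noindent\textbf{Smaller Lipschitz constants}. The triangle inequality may overestimate the Lipschitz constant. Keeping the term $\bar s_t$ in Lemma~1 removes this loss.

\vspace{1mm}
\noindent\textit{Proposition 1.} In the setting of Theorem~1, let $\kappa\in\{1,2\}$. Suppose that $\x\mapsto g_t(\x)-\kappa\gamma\|\x-\z\|_A$ is $G_f$-Lipschitz on $\X^c$ for all $t$ and all $\z\in\X^c$. Then \eqref{eq:main} holds with this $G_f$, for $\R_T$ if $\kappa=1$ and for $\R_T^+$ if $\kappa=2$.

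\vspace{1mm}
\noindent\textbf{Other readings of the bound}. Suppose that $G_f$ bounds $|f_t|$ on $\X$, as printed in \cite{lda}, and that the benchmark lies in $\X$. Then $\R_T\le2G_fT$. So \eqref{eq:main} holds for every policy once $\mu\ge2$, and in particular for $I\ge8$. This reading cannot be proved for all network sizes. Nor can the first constant of Theorem~1 be kept when the benchmark pays for its own HOs.

\vspace{1mm}
\noindent\textit{Proposition 2.} Consider the utility \eqref{eq:utility}, with our convention at empty BSs, and let $\x_t$ be sampled afresh in each slot. There are instances with $I=1$ and a constant benchmark in $\X$ on which \texttt{LDA} violates \eqref{eq:main} in each of these cases:

\noindent(i) $J=2$, and $G_f$ is a bound on $|f_t|$ over $\X$;

\noindent(ii) $J=3$, $G_f=G+\gamma\sqrt{a_{\max}}$, and the benchmark pays for its own HOs.

\section{Conclusions}

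For concave utilities with bounded gradients, the Lipschitz form of the \texttt{LDA} guarantee follows from one telescoping inequality, the variance of the rounding, and the diameter of the decision set. Stability of the meta-learner enters only to improve on the constant given by the triangle inequality. With fresh sampling, the linear term reflects a real loss, as the examples show.

\appendix

\noindent\textbf{Proof of Lemma 1}. Center the scores by setting
\[
r_t^k=\ell_t^k-\sum_nw_t^n\ell_t^n=\dtp{\vv_t}{\x_t^k-\m_t}-s_t^k+\bar s_t .
\]
They have mean zero under the weights $w_t^k$, and $|r_t^k|\le\rho\triangleq GD+\gamma D_A$. On $[-\rho,\rho]$, convexity gives $e^{\beta r}\le\cosh(\beta\rho)+(r/\rho)\sinh(\beta\rho)$. Hence $\sum_nw_t^ne^{\beta r_t^n}\le\cosh(\beta\rho)\le e^{\beta^2\rho^2/2}$. Centering does not affect the weight update, so
\begin{equation}\label{eq:weights}
r_t^k\le\frac1\beta\ln\frac{w_{t+1}^k}{w_t^k}+\frac{\beta\rho^2}2 .
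\end{equation}
Since $\Pi$ is non-expansive, we have $s_t^k\le\gamma\theta_kG_A$ and
\begin{multline}\label{eq:step}
2\theta_k\dtp{\vv_t}{\uu_t-\x_t^k}\\
\le\|\x_t^k-\uu_t\|^2-\|\x_{t+1}^k-\uu_t\|^2+\theta_k^2G^2 .
\end{multline}
Also, $\|\x_t^k-\uu_t\|^2\le\|\x_t^k-\uu_{t-1}\|^2+2D\|\uu_t-\uu_{t-1}\|$, by factoring the difference of squares. Fix $k$ and define
\[
\Phi_t=\frac{\|\x_t^k-\uu_{t-1}\|^2}{2\theta_k}+\frac1\beta\ln\frac1{w_t^k}\ \ge0 .
\]
The summand in the lemma equals $\dtp{\vv_t}{\uu_t-\x_t^k}+r_t^k+s_t^k$. By \eqref{eq:weights} and \eqref{eq:step}, it is at most
\[
\Phi_t-\Phi_{t+1}+\frac{D\|\uu_t-\uu_{t-1}\|}{\theta_k}
+\theta_k\Big(\frac{G^2}2+\gamma G_A\Big)+\frac{\beta\rho^2}2 .
\]
With $L=\sum_t\|\uu_t-\uu_{t-1}\|$, the sum over $t$ is thus at most
\[
\frac{D^2+DL}{\theta_k}+\frac{\ln(k(k+1))}\beta
+\theta_kT\Big(\frac{G^2}2+\gamma G_A\Big)+\frac{\beta T\rho^2}2 .
\]
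Take the least $k\ge1$ with $4^k\ge1+L/D$. As $L\le DT$, we have $k\le K$. Now $D^2+DL\le4^kD^2$ and $\ln(k(k+1))\le2^k$, while $\theta_k/2^k$ and $\beta$ are constant multiples of $1/\sqrt T$. So each of the four terms is $\Oh(2^k\sqrt T)$. Finally, $2^k\le2\sqrt{1+L/D}$ and $L\le P_T/\sqrt{a_{\min}}$. \hfill$\blacksquare$

\vspace{1mm}
\noindent\textbf{Proof of Theorem 1}. Write
\[
U=\sum_t\big(g_t(\uu_t)-g_t(\x_t)\big),\quad
S=\gamma\sum_t\|\x_t-\x_{t-1}\|_A,
\]
so that $\R_T^+=U+S$. We have $\|\x_t\|^2=I$, and $\|\m_t\|^2\ge I/J$ by Cauchy--Schwarz. Unbiasedness therefore gives
\begin{equation}\label{eq:var}
\big(\E\|\x_t-\m_t\|\big)^2\le\E\|\x_t-\m_t\|^2=I-\E\|\m_t\|^2\le\mu^2 .
\end{equation}
By concavity,
\[
g_t(\uu_t)-g_t(\x_t)\le\dtp{\vv_t}{\uu_t-\m_t}+G\|\x_t-\m_t\|.
\]
Lemma~1 and \eqref{eq:var} yield $\E[U]\le\Oh(\sqrt{T(1+P_T)})+G\mu T$. For the HOs we use only the diameter:
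\[
S\le\gamma\sqrt{a_{\max}}\,DT\le2\gamma\sqrt{a_{\max}}\,\mu T .
\]
This proves the bound on $\E[\R_T^+]$.

Next, $\R_T=U+S-B$ with $B=\gamma\sum_t\|\uu_t-\x_{t-1}\|_A$. For $t<T$, apply the triangle inequality along $\x_{t-1},\uu_t,\uu_{t+1},\x_t$. For $t=T$, use the diameter. Summing gives $S\le2B+\gamma(P_T+D_A)$, and so
\begin{equation}\label{eq:half}
\R_T\le U+S/2+\gamma(P_T+D_A)/2 .
\end{equation}
Since $P_T\le D_AT$, we have $P_T\le\sqrt{D_ATP_T}$. The bounds on $\E[U]$ and $S$ now give the claim. \hfill$\blacksquare$

\vspace{1mm}
\noindent\textbf{Proof of Proposition 1}. Take $\z=\m_t$ in the hypothesis and differentiate at $\x_t$ in the direction $\m_t-\x_t$:
\begin{equation}\label{eq:lip}
\dtp{\vv_t}{\m_t-\x_t}+\kappa\gamma\|\x_t-\m_t\|_A\le G_f\|\x_t-\m_t\| .
\end{equation}
Since $|r_t^k|\le\rho$, we have $w_{t+1}^k\ge e^{-2\beta\rho}w_t^k\ge(1-2\beta\rho)w_t^k$. Each update thus moves weight at most $2\beta\rho$ between experts, which are at most $D_A$ apart in $\|\cdot\|_A$. Changing first the weights and then the experts, we get $\gamma\|\m_t-\m_{t-1}\|_A\le2\gamma\beta\rho D_A+\bar s_t$ for $t\ge2$. Hence
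\[
S\le2\gamma\sum_t\|\x_t-\m_t\|_A+\sum_t\bar s_t+\Oh(\sqrt T).
\]
By \eqref{eq:half} for $\kappa=1$, and by definition for $\kappa=2$, the regret is at most $U+\kappa S/2+\Oh(1+P_T)$. Concavity and \eqref{eq:lip} bound this by
\[
\sum_t\big(\dtp{\vv_t}{\uu_t-\m_t}+\bar s_t+G_f\|\x_t-\m_t\|\big)+\Oh(\sqrt T+P_T).
\]
Apply Lemma~1, \eqref{eq:var} and $P_T\le\sqrt{D_ATP_T}$. \hfill$\blacksquare$

\vspace{1mm}
\noindent\textbf{Proof of Proposition 2}. Let $I=1$, $a_{1j}=1$ and $\ln c_{1j}(t)=b_j$, where $\sum_jb_j=0$ and $\z=\bm1/J+\bm b/2\in\X^c$. Then $g_t(\x)=\dtp{\bm b}{\x}+1-\|\x\|^2$ on $\X^c$, and $\vv_t=\bm b+\bm1-2\x_t$. As $\z-\m_t$ is orthogonal to $\bm1$,
\[
\E\dtp{\vv_t}{\z-\m_t}=2\,\E\dtp{\z-\x_t}{\z-\m_t}=2\,\E\|\z-\m_t\|^2 .
\]
Lemma~1 with $\uu_t\equiv\z$, followed by Cauchy--Schwarz, gives $\sum_t\E\|\m_t-\z\|=\Oh(T^{3/4})$. We now use the benchmark $\uu_t\equiv\bm e_1$, which always selects BS~1 and has $P_T=0$.

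(i) Take $\bm b=(0.1,-0.1)$ and $\gamma=0.001$, so $\z=(0.55,0.45)$. Each choice of BS~2 loses $0.2$ in throughput, and the HO terms differ by at most $\gamma\sqrt2$ per slot. Thus
\[
\liminf_{T\to\infty}\E[\R_T]/T\ge0.2\cdot0.45-\gamma\sqrt2>0.088 .
\]
But $G_f=0.1+\gamma\sqrt2$ bounds $|f_t|$ on $\X$, and $G_f\mu<0.073$.

(ii) Take $\bm b=\bm0$ and $\gamma=20$, so $G=\sqrt3$ is valid. Here $g_t=0$ on $\X$ and the benchmark has no HOs, so the regret equals $S$. Fresh sampling gives
\[
\Pr[\x_t=\x_{t-1}]=\E\dtp{\m_t}{\x_{t-1}}\le1/3+\E\|\m_t-\z\| .
\]
Hence $\liminf_T\E[S]/T\ge\frac23\gamma\sqrt2>18.8$, whereas $(G+\gamma)\mu<17.8$. \hfill$\blacksquare$

\end{document}
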